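# On the discernibility of edge disconnections in a strongly connected consensus network with exponential broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear consensus network, the loss of an edge inside a cell of an almost equitable partition can leave a trajectory unchanged. Other edges may be just as invisible, for spectral reasons. In this paper we ask whether these further blind spots can be removed without altering the graph, the weights or the consensus value. We show that it suffices for each agent to broadcast an exponential of its state.

We consider discrete-time networks of $N$ agents with arbitrary positive weights, strongly connected before and after the fault. We assume bounded states, exact measurements and a coupling strength below an explicit bound. A disconnection then goes unnoticed if and only if the state is constant on the cells of an almost equitable partition that has both ends of the edge in one cell. Detection from the whole state takes at most $4N$ steps, apart from finitely many states per consensus value, and never more than $2^{O(N^4)}$ steps. Moreover, the output of one agent determines the network and its state up to quotients by almost equitable partitions. In a final example no edge is discernible under the linear protocol, while under the new one any single agent detects and identifies every disconnection that occurs away from consensus, after an initial observation period.

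## I. Introduction

When a directed consensus network loses an edge and remains strongly connected, the agents still agree, but usually on a wrong value. It is therefore important to know which disconnections leave a trace in the measurements.

For linear networks this is a spectral problem. Parlangeli and Valcher [1], building on [2], proved that the loss of the edge $(r,h)$ is discernible from every non-consensus state if and only if no eigenvector of a nonzero Laplacian eigenvalue has equal $r$-th and $h$-th entries. They exhibited two obstructions:

- An eigenvalue of geometric multiplicity greater than one spoils all edges at once [1, Lemma 5].
- A nontrivial almost equitable partition spoils the edges inside its cells [1, Proposition 7].

Their sufficient conditions for identifying the edge require the faulty networks to have disjoint spectra, apart from the consensus eigenvalue. The recent extension [3] to general topology changes and higher-order agents is again spectral. Graph conditions are obtained in [4], but for generic weights and for detection from at least one initial state. In [5], link faults in nonlinear networks are exposed by adding signals on the edges.

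The two obstructions above are of a different nature. The second affects every protocol in which all edges use the same diffusive coupling law (Remark 2), while the first relies on linearity. This suggests the question studied here: *is there one protocol, with the usual consensus value, for which almost equitable partitions are the only obstruction, whatever the graph and the weights?* Under the assumptions of Section II the answer is positive. The protocol belongs to the known family in which agents transmit an increasing function of their state [6], and the function is an exponential.

Section II describes the setting, and Section III contains the main result. Sections IV and V apply it to detection and identification, from the whole state and from a subset of the agents respectively. Section VI gives an example. The key lemma is proved in the Appendix.

The closest results outside fault diagnosis concern synchrony. The invariance of the subspaces defined by almost equitable (exo-balanced) partitions is well known; see [7]. Joly [8] studied observation from one node for generic network dynamics. Joly and Percie du Sert [9] showed that, for generic admissible vector fields, the synchrony patterns of solutions are balanced. Such statements do not apply to a prescribed protocol. The idea that linearly independent activation values force a partition to be refined comes from graph neural networks. There it is applied to discretely labelled graphs, with a generic parameter [10] or under Schanuel's conjecture [11].

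Here the weights and states are arbitrary real numbers, and no conjecture is used. We prove that accidental coincidences cannot persist along an arc of initial states with a fixed consensus value. The tool is Ax's theorem [12], used through a dimension count of the kind employed by Zilber [13].

**Notation.** We write $[k,n]=\{k,\dots,n\}$. The canonical vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. Scalar functions act on vectors entrywise. Graphs are directed, with no self-loops. The weight $[\mathcal W]_{ij}$ is positive if $(j,i)$ is an edge and zero otherwise. The Laplacian $\mathcal L=[\ell_{ij}]$ has zero row sums and $\ell_{ij}=-[\mathcal W]_{ij}$ for $i\ne j$. We set $\ell^*=\max_i\ell_{ii}$.

For a partition $\pi$ of the nodes, the columns of $P_\pi$ are the characteristic vectors of the cells. The partition is *almost equitable* if
$$\sum_{l\in C}\ell_{il}=\sum_{l\in C}\ell_{jl}$$
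for every cell $C$ and all nodes $i,j$ that share a cell. Equivalently, $\mathcal LP_\pi=P_\pi\mathcal L_\pi$ for a quotient Laplacian $\mathcal L_\pi$. The partition with one cell and the partition into singletons are almost equitable, and are called *trivial*. A graph is *prime* if it has no other almost equitable partition.

## II. Problem setup

Consider $N>2$ agents communicating over a graph $\mathcal G$. Each agent broadcasts $f(x_i)$ in place of its state $x_i$, so that
$$\mathbf x(t+1)=\mathbf x(t)-\kappa\mathcal Lf(\mathbf x(t)),\qquad f(u)=\frac{e^{\varepsilon u}-1}{\varepsilon},\tag{1}$$
with $\kappa>0$ and $\varepsilon\neq0$. The linear protocol is the limit $\varepsilon\to0$. The disconnection of the edge $(r,h)$ produces the graph $\mathcal G_{hr}$, with Laplacian
$$\mathcal L_{hr}=\mathcal L+\ell_{hr}\mathbf e_h(\mathbf e_h-\mathbf e_r)^\top.\tag{2}$$
The following assumptions hold throughout.

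**Assumption 1.** The agents' initial states lie in a bounded open interval $J$, and every graph considered satisfies $2\kappa\ell^*\sup_Jf'<1$.

**Assumption 2.** The graph $\mathcal G$ and the faulty graphs considered are strongly connected.

As $\varepsilon\to0$, Assumption 1 allows half of the range of $\kappa$ used in [1]. The first definition below is taken from that paper.

**Definition 1.** Two networks on $[1,N]$ are *discernible* if they generate different trajectories from every state in $J^N\setminus\langle\mathbf 1\rangle$. They are *discernible from the first $p$ agents* if no trajectory of the second reproduces the first $p$ entries of a non-consensus trajectory of the first.

**Definition 2.** A state $\mathbf x$ is *locked at* the pair of nodes $(a,b)$ if $\mathbf x\in\operatorname{Im}P_\pi$ for some almost equitable partition $\pi$ in which $a$ and $b$ share a cell.

Consensus states are locked at every pair. An intersection of $\mathcal L$-invariant subspaces of the form $\operatorname{Im}P_\pi$ is again such a subspace. Hence, if a state is locked at several pairs, one partition serves for all of them.

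## III. Consensus and synchrony under exponential broadcasts

**Lemma 1.** *Consider (1) on a disjoint union of strongly connected graphs.*

*i) The agents' states remain in $J$. Each component converges to the same consensus value as under the linear protocol.*

*ii) Let $\pi$ be almost equitable. Then $\mathbf x(t)\in\operatorname{Im}P_\pi$ if and only if $\mathbf x(t+1)\in\operatorname{Im}P_\pi$. In this case $\mathbf x=P_\pi\mathbf z$, where $\mathbf z$ obeys (1) with Laplacian $\mathcal L_\pi$.*

*Proof.* i) Consider a component with $m$ nodes. By the mean value theorem, $\mathbf x(t+1)=A(t)\mathbf x(t)$ with $A(t)$ row stochastic. The diagonal entries of $A(t)$, and the entries corresponding to edges, have a positive lower bound independent of $t$. So all entries of a product of $m$ consecutive matrices have such a bound, and $\max_ix_i-\min_ix_i$ decays geometrically. If $\mathbf w^\top\mathcal L=0$ and $\mathbf w^\top\mathbf 1=1$, then $\mathbf w^\top\mathbf x(t)$ is constant, and it is the consensus value.

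ii) The forward implication and the last claim follow from $f(P_\pi\mathbf z)=P_\pi f(\mathbf z)$. Conversely, let $\mathbf x(t+1)\in\operatorname{Im}P_\pi$, and let $\delta$ be the sup-norm distance of $\mathbf x(t)$ from $\operatorname{Im}P_\pi$. It is attained at the vector $\mathbf v$ whose value on each cell is the midpoint of the extreme entries of $\mathbf x(t)$ on that cell. Since $\mathbf x(t+1)+\kappa\mathcal Lf(\mathbf v)\in\operatorname{Im}P_\pi$,
$$\delta\le\kappa\|\mathcal L(f(\mathbf x(t))-f(\mathbf v))\|_\infty\le(2\kappa\ell^*\sup\nolimits_Jf')\,\delta .$$
Thus $\delta=0$. ∎

**Remark 2.** For an almost equitable $\pi$, the subspace $\operatorname{Im}P_\pi$ is invariant under every protocol
$$x_i(t+1)=x_i(t)+\sum_j[\mathcal W]_{ij}\,g(x_i(t),x_j(t)),\qquad g(u,u)=0,$$
and on it the edges inside a cell contribute nothing. So no such protocol reveals the loss of $(r,h)$ at a state locked at $(r,h)$.

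The main result says that, under (1), two agents stay synchronized only if they are locked. It allows two components, so that two networks can be compared.

**Proposition 3.** *Let $\mathcal H$ be a graph with $n>2$ nodes that is either strongly connected or the disjoint union of two strongly connected graphs. Let $a\neq b$ be nodes, one in each component in the second case. Let $\mathbf w$ be strictly positive with $\mathbf w^\top\mathcal L=0$. Call $\mathbf x(0)\in J^n$ exceptional if it is not locked at $(a,b)$ and yet $x_a(t)=x_b(t)$ for all $t\in[0,4n-1]$.*

*There is an integer $C_n=2^{O(n^4)}$, depending only on $n$, such that the following facts hold with $T_n:=C_n+4n$.*

*i) For every $\alpha\in\mathbb R$, at most $C_n$ exceptional states satisfy $\mathbf w^\top\mathbf x=\alpha$.*

*ii) We have $x_a(t)=x_b(t)$ for all $t\in[0,T_n-1]$ if and only if $\mathbf x(0)$ is locked at $(a,b)$. In this case the equality holds for all $t\geq0$.*

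*iii) Fix $\mathcal H$ and $J$. For all but finitely many $\kappa\in(0,1/(2\ell^*))$ there is $\varepsilon_0>0$ such that no state is exceptional when $0<|\varepsilon|<\varepsilon_0$.*

*Proof.* The substitution $\mathbf x\mapsto\varepsilon\mathbf x+(\log\kappa)\mathbf 1$ preserves locking. It reduces (1) and Assumption 1 to the case $\kappa=\varepsilon=1$, namely
$$\mathbf x(t+1)=\mathbf x(t)-\mathcal Le^{\mathbf x(t)}.\tag{3}$$

i) By Lemma 11 in the Appendix, the states in question are finitely many. Since $J^n$ is open and the locked states form a closed set, each of them is an isolated point of
$$Z=\{\mathbf x(0)\in\mathbb R^n:\ \mathbf w^\top\mathbf x(0)=\alpha,\ \ x_a(t)=x_b(t)\ \ \forall t\in[0,4n-1]\}.$$

We count these points by Khovanskii's bound [14, Corollary 3.3]. Consider $\rho$ analytic functions on $\mathbb R^n$. Suppose that the partial derivatives of each are polynomials of degree at most $\delta$ in the variables, that function and the preceding ones. Then any system of equations that are affine in the variables and in these functions defines a set with at most
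$$2^{\rho(\rho-1)/2+1}(\delta+1)^{n-1}((2n-1)\delta+1)^\rho$$
connected components.

Take the functions $e^{x_i(t)}$ of $\mathbf x(0)$, for $t\in[0,4n-2]$, ordered by $t$. The Jacobian of $\mathbf x(t)$ is the product of the matrices $I-\mathcal L\operatorname{diag}(e^{\mathbf x(k)})$, $k<t$. Hence $\rho\le4n^2$ and $\delta\le4n$. Since $\mathbf x(t)=\mathbf x(0)-\mathcal L\sum_{k<t}e^{\mathbf x(k)}$, the equations of $Z$ have the required form. This gives $C_n$.

ii) Sufficiency and the last claim follow from Lemma 1. Suppose that the equalities hold and $\mathbf x(0)$ is not locked. By Lemma 1, the states $\mathbf x(0),\dots,\mathbf x(C_n)$ are all exceptional. They have the same value of $\mathbf w^\top\mathbf x$, and they are distinct by Lemma 11. This contradicts i).

iii) Let $\mathcal X$ be the set of exceptional states of (3) in $(-\infty,-\log(2\ell^*))^n$. It is definable in the real exponential field, which is o-minimal [15]. Applying i) to an increasing sequence of intervals shows that each section $\mathcal X\cap\{\mathbf w^\top\mathbf x=\alpha\}$ is countable, hence finite. So $\dim\mathcal X\le1$. The frontier $\overline{\mathcal X}\setminus\mathcal X$ of a nonempty definable set has smaller dimension than the set [16, Chapter 4], so it is finite.

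No consensus state belongs to $\mathcal X$. Therefore $(\log\kappa)\mathbf 1\notin\overline{\mathcal X}$ for all but finitely many $\kappa$. For such $\kappa$ and small $|\varepsilon|$, the set $\varepsilon J^n+(\log\kappa)\mathbf 1$ does not meet $\mathcal X$. ∎

**Remark 4.** When finitely many given graphs are involved, point iii) allows one to choose $\kappa$ and $\varepsilon$ so that $T_n$ can be replaced by $4n$ in all the results below. This order is optimal. On the cycle $1\to2\to\dots\to n\to1$, let only agent 1 differ initially from the others. Then $x_{n-1}$ and $x_n$ first differ at $t=n-2$.

## IV. Detection from the whole state

### A. Discernibility of the faulty network

Define the residual
$$\mathbf r(t+1)=\mathbf x(t+1)-\mathbf x(t)+\kappa\mathcal Lf(\mathbf x(t)).$$
It is zero while the network is healthy. If $(r,h)$ is missing at time $t$, then (2) gives
$$\mathbf r(t+1)=-\kappa\ell_{hr}\,[f(x_h(t))-f(x_r(t))]\,\mathbf e_h.\tag{4}$$

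**Proposition 5.** *Let $(r,h)$ be disconnected from time $\tau$ onward. The residual is identically zero if and only if $\mathbf x(\tau)$ is locked at $(r,h)$ in $\mathcal G$. Otherwise it is nonzero at some $t\in[\tau+1,\tau+T_N]$. It is nonzero already at some $t\le\tau+4N$, unless $\mathbf x(\tau)$ is one of at most $C_N$ states with its consensus value.*

*In particular, the following facts are equivalent:*

*i) the networks on $\mathcal G$ and $\mathcal G_{hr}$ are discernible;*

*ii) no nontrivial almost equitable partition of $\mathcal G$ has $r$ and $h$ in one cell.*

*Proof.* As long as the residual is zero, the trajectory is the healthy one. Since $f$ is injective, (4) shows that the residual vanishes on $[\tau+1,\tau+k]$ if and only if the healthy trajectory has $x_r=x_h$ on $[\tau,\tau+k-1]$. Now apply Proposition 3 with $\mathcal H=\mathcal G$. Finally, a non-consensus state locked at $(r,h)$ exists exactly when ii) fails. ∎

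Intermittent faults can also be treated.

**Proposition 6.** *Let $(r,h)$ be missing exactly at the times in a set $\Theta$, and let $\mathbf x(0)$ not be locked at $(r,h)$ in $\mathcal G$. If the residual is identically zero, then for every $m$ only finitely many intervals $[t,t+m]$ contain $4N$ or more elements of $\Theta$. In particular, $\Theta$ has density zero.*

*Proof.* The trajectory is the healthy one, and $x_r=x_h$ on $\Theta$. For each $S\subseteq[0,m]$ with $4N$ elements, Lemmas 1 and 11 show that $t+S\subseteq\Theta$ for only finitely many $t$. Hence the upper density of $\Theta$ is at most $4N/(m+1)$ for every $m$. ∎

### B. Identifying the disconnected edge

**Proposition 7.** *Suppose that the networks on $\mathcal G$ and $\mathcal G_{hr}$ are discernible, and let $(j,i)\ne(r,h)$ be another edge. The following facts are equivalent:*

*i) from some non-consensus state, $\mathcal G_{hr}$ and $\mathcal G_{ij}$ generate the same trajectory;*

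*ii) from some non-consensus state, they generate the same first $T_{2N}$ states;*

*iii) $i=h$, $\ell_{hj}=\ell_{hr}$, and $r,j$ share a cell of a nontrivial almost equitable partition of $\mathcal G_{hr}$.*

*Proof.* i) ⇒ ii) is immediate.

ii) ⇒ iii) Apply Proposition 3 to the disjoint union of the two graphs, pairing each node with its copy. We obtain one almost equitable partition of the union, compatible with the state, in which every node shares a cell with its copy. It induces a partition $\pi$ of $[1,N]$ with at least two cells. This partition is almost equitable for both graphs, and $\mathcal L_{hr}P_\pi=\mathcal L_{ij}P_\pi$. By (2),
$$\ell_{hr}\mathbf e_h(\mathbf e_h-\mathbf e_r)^\top P_\pi=\ell_{ij}\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top P_\pi .$$
If $r$ and $h$ shared a cell, then $\mathcal LP_\pi=\mathcal L_{hr}P_\pi$, and $\pi$ would contradict Proposition 5. So the left side is nonzero. Comparing entries gives $i=h$ and $\ell_{hj}=\ell_{hr}$, and shows that $r$ and $j$ share a cell.

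iii) ⇒ i) Start $\mathcal G_{hr}$ at a non-consensus state that is constant on the cells. Then $x_r=x_j$ at all times, so $(\mathcal L_{hr}-\mathcal L_{hj})f(\mathbf x(t))=0$. ∎

This gives a simple procedure. The first nonzero residual reveals $h$. Starting from the preceding state, one simulates each candidate $\mathcal G_{hj}$ and discards those that disagree with the data. A wrong candidate can survive $T_{2N}$ samples only if iii) holds.

## V. Discernibility from a subset of the agents

The next result needs no observability assumption, and it includes the case $p=1$.

**Proposition 8.** *Let $\mathcal G$ and $\mathcal G'$ be strongly connected graphs with $N$ and $N'$ nodes. Let both run (1), with the same $\kappa$ and $\varepsilon$ and under Assumption 1. For $1\le p\le\min\{N,N'\}$, the following facts are equivalent:*

*i) $x_i(t)=x'_i(t)$ for all $i\in[1,p]$ and $t\geq0$;*

*ii) the same equalities hold for $t\in[0,T_{N+N'}-1]$;*

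*iii) there are almost equitable partitions $\pi$ of $\mathcal G$ and $\pi'$ of $\mathcal G'$, and a vector $\mathbf z$, such that*
$$\mathcal L_\pi=\mathcal L'_{\pi'},\qquad\mathbf x(0)=P_\pi\mathbf z,\qquad\mathbf x'(0)=P_{\pi'}\mathbf z,$$
*and each $i\in[1,p]$ lies in cells of $\pi$ and $\pi'$ with the same index.*

*Proof.* i) ⇒ ii) is immediate, and iii) ⇒ i) follows from Lemma 1.

ii) ⇒ iii) By Proposition 3, the joint initial state is constant on the cells of an almost equitable partition of the disjoint union, in which each observed node shares a cell with its counterpart.

We claim that every cell meets both graphs. Suppose that a cell $C$ does, and that some node of $C$ has an in-neighbour in another cell $C'$. Then every node of $C$ has an in-neighbour in $C'$, so $C'$ also meets both graphs. The claim follows, since every node has a path to node 1 of its own graph. Restricting the partition to the two graphs now gives $\pi$ and $\pi'$ with the same quotient. ∎

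Thus two networks are discernible from the first $p$ agents if and only if they have no common quotient, as in iii), with at least two cells.

Suppose now that $\mathcal G$ is prime and $\mathbf x(0)\notin\langle\mathbf 1\rangle$, or that $\mathcal G$ is arbitrary and $\mathbf x(0)$ has distinct entries. Then $\pi$ consists of singletons. So the output of one agent determines the graph, all weights and the state, up to relabelling the other agents, among all strongly connected networks with at most $N$ agents that satisfy Assumption 1.

### A. Detection and identification from one agent

Let only $x_1$ be measured, and let the network be healthy up to time $T_{2N}$. Choose any $\hat{\mathbf x}(0)\in J^N$ whose healthy trajectory $\hat{\mathbf x}$ reproduces the first $T_{2N}$ measurements. We use $x_1(t)-\hat x_1(t)$ as the residual.

**Proposition 9.** *Let $(r,h)$ be disconnected from time $\tau\ge T_{2N}$ onward.*

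*i) The residual is identically zero if and only if $\mathbf x(\tau)$ is locked at $(r,h)$ in $\mathcal G$. Otherwise it first becomes nonzero at some $t\in[\tau+1,\tau+T_N+N-1]$.*

*ii) Let $\mathcal G_{hr}$ be prime and $\mathbf x(\tau)\notin\langle\mathbf 1\rangle$. Take any $T_{2N}$ consecutive measurements after the fault. Some trajectory of $\mathcal G_{ij}$ reproduces them if and only if there is a weight-preserving isomorphism between $\mathcal G_{ij}$ and $\mathcal G_{hr}$ that fixes node 1.*

*Proof.* i) By Proposition 8 with $\mathcal G'=\mathcal G$, the signal $\hat x_1$ equals the healthy output at all times. The locked case then follows from Proposition 5. Otherwise, by the same proposition, the faulty and healthy trajectories first differ at some $t^*\in[\tau+1,\tau+T_N]$, and only at node $h$.

We claim that at time $t^*+m$ their difference vanishes at the nodes at distance greater than $m$ from $h$, and has one strict sign at all nodes at distance $m$. Assume this for $m$. A node at distance greater than $m$ has the same state and the same update rule in both networks. Its in-neighbours are at distance at least $m$, and one of them is at distance $m$ exactly when the node is at distance $m+1$. Since $f$ is strictly increasing, the claim follows for $m+1$. Node 1 is at distance at most $N-1$ from $h$, which proves i).

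ii) By Lemma 1 the state stays outside $\langle\mathbf 1\rangle$. So in Proposition 8 both partitions must consist of singletons, and iii) describes an isomorphism. ∎

These conditions are typical even when all weights are equal.

**Proposition 10.** *Among the graphs on $[1,N]$ with unit weights, a fraction tending to 1 has the following properties: $\mathcal G$ and all the $\mathcal G_{hr}$ are strongly connected and prime, and the $\mathcal G_{hr}$ are pairwise non-isomorphic.*

*Proof.* Include each edge independently with probability $1/2$. Considering paths of length two shows that strong connectivity fails with probability at most $N^2(3/4)^{N-2}$.

Fix a partition with $k\in[2,N-1]$ cells and one representative per cell. For it to be almost equitable, each of the other $N-k$ nodes must match its representative in $k-1$ independent binomial counts. Each match has probability at most $1/2$, and at most $3/8$ if the counted cell has three or more nodes. So the case $k=2$ contributes at most $2^N(3/8)^{N-2}+N^22^{2-N}$. Each $k\geq3$ contributes at most $\binom Nk(k2^{1-k})^{N-k}$. This is at most $N^{\sqrt N}(3/4)^{N-\sqrt N}$ for $k\le\sqrt N$, and at most $(N^22^{1-\sqrt N})^{N-k}$ otherwise.

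The total is $o(N^{-2})$. Deleting a prescribed edge at most doubles the probability of any event, so a union bound covers all the $\mathcal G_{hr}$.

Finally, a permutation that moves $m\geq2$ nodes moves at least $m(N-1)$ ordered pairs. If it maps $\mathcal G_{hr}$ onto $\mathcal G_{ij}$, then the status of one pair determines that of its whole orbit. So the probability that two faulty graphs are isomorphic is at most $N^4\sum_{m\ge2}N^m2^{-m(N-1)/2}$, which tends to zero. ∎

## VI. An illustrative example

For $N\geq5$, consider the complete graph with weights
$$[\mathcal W]_{ij}=i\quad(j\ge2,\ j\ne i),\qquad[\mathcal W]_{i1}=N^2-(N-1)i\quad(i\geq2).$$
Set $\mathbf v=[1\ 2\ \cdots\ N]^\top$. For every $\mathbf z$ with $z_1=0$,
$$\mathcal L\mathbf z=N^2\mathbf z-(\mathbf 1^\top\mathbf z)\,\mathbf v.\tag{5}$$
So the eigenvalue $N^2$ has geometric multiplicity at least $N-2$. By [1, Lemma 5], no disconnection is discernible under the linear protocol, even if all agents are measured.

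On the other hand, $\mathcal G$ and all the $\mathcal G_{hr}$ are prime. Let $\pi$ be almost equitable with at least two cells, and let $\mathbf z$ be the characteristic vector of a cell not containing node 1. For $\mathcal G$, equation (5) gives $\mathbf v\in\operatorname{Im}P_\pi$, so all cells are singletons. For $\mathcal G_{hr}$ we get
$$-(\mathbf 1^\top\mathbf z)\,\mathbf v+\ell_{hr}(z_h-z_r)\,\mathbf e_h\in\operatorname{Im}P_\pi .$$
So the only possible cell that is not a singleton is a pair $\{h,k\}$. Taking $\mathbf z=\mathbf e_j$ with $j\notin\{1,h,k,r\}$ gives $\mathbf v\in\operatorname{Im}P_\pi$ again.

In every faulty graph, node $i$ has at least two incoming edges of weight $i$ and at most one of a different weight. Hence distinct faulty graphs are not isomorphic. By Proposition 9, under (1) any single agent detects and identifies every disconnection that occurs at a non-consensus state at a time $\tau\geq T_{2N}$.

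By contrast, the undetectable edge $(6,5)$ in the seven-agent example of [1] lies in a cell of the almost equitable partition $\{1,2,3,7\},\{4,5,6\}$. No protocol of the class in Remark 2 makes it discernible.

## VII. Conclusions

Under Assumptions 1 and 2, exponential broadcasts preserve the consensus value and leave almost equitable partitions as the only obstruction to detecting an edge disconnection. The spectral conditions of the linear theory are replaced by necessary and sufficient conditions on the weighted graph.

The results concern exact measurements. The linearization of (1) at consensus is a linear protocol, so the additional information lies in higher-order terms and is weak near consensus or for small $\varepsilon$. We have not bounded its sensitivity to noise, nor given an efficient way to compute $\hat{\mathbf x}(0)$. We also do not know whether a polynomial number of samples suffices for every state and every admissible $\kappa$ and $\varepsilon$.

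## Appendix: A finiteness lemma

We use Ax's theorem [12, Theorem 3] in the following form. *If $v_1,\dots,v_k\in s\mathbb R[[s]]$, with $k\geq1$, are linearly independent over $\mathbb Q$, then $\mathbb R(v_1,\dots,v_k,e^{v_1},\dots,e^{v_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.*

**Lemma 11.** *Let $\mathcal H,a,b,\mathbf w$ be as in Proposition 3. Let $S$ be a set of $4n$ nonnegative integers, with $S=[0,4n-1]$ if $\mathcal H$ has two components. Fix $\alpha\in\mathbb R$. Let $\mathcal X$ be the set of $\mathbf x(0)\in J^n$ that are not locked at $(a,b)$ and satisfy $\mathbf w^\top\mathbf x(0)=\alpha$ and $x_a(t)=x_b(t)$ for all $t\in S$. Then $\mathcal X$ is finite, and no trajectory visits a point of $\mathcal X$ twice.*

*Proof.* A point visited twice is periodic, so by Lemma 1 it is an equilibrium that is constant on each component. If moreover $x_a=x_b$, it lies in $\langle\mathbf 1\rangle$ and is locked. This proves the last claim.

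We work with (3), and suppose that $\mathcal X$ is infinite. It is bounded and semianalytic. By the curve selection lemma [17], every accumulation point of a semianalytic set is the endpoint of a nonconstant analytic arc in that set. Take such an arc in $\mathcal X$, parametrized so that $s=0$ is an interior point.

Let $\boldsymbol\xi(t)\in\mathbb R[[s]]^n$ be the Taylor expansion of the state at time $t$ along the arc. Write $\boldsymbol\xi(t)=\mathbf x(t)+\mathbf u(t)$, where $\mathbf x(t)$ is the trajectory at $s=0$ and $\mathbf u(t)$ has no constant term. Set $y_i(t)=e^{x_i(t)}e^{u_i(t)}$. Then $\mathbf u(0)\neq0$, $\xi_a(t)=\xi_b(t)$ for $t\in S$, and
$$\boldsymbol\xi(t+1)=\boldsymbol\xi(t)-\mathcal L\mathbf y(t),\qquad\mathbf w^\top\mathbf u(t)=0.\tag{6}$$

Let $T=\max S$. If $\mathcal H$ is strongly connected, the rows of $\mathcal L$ span $\mathbf 1^\perp$. If it has two components, they do so together with $\mathbf e_a-\mathbf e_b$, and $y_a(t)=y_b(t)$ for all $t\le T$. In both cases:

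(D) For $t\le T$, every difference $y_i(t)-y_j(t)$ is a real linear combination of the entries of $\boldsymbol\xi(t+1)-\boldsymbol\xi(t)$.

*Step 1: four dimensions.* Let $\Lambda_t$ be the $\mathbb Q$-span of the entries of $\mathbf u(0),\dots,\mathbf u(t-1)$, with $\Lambda_0=\{0\}$. Define subfields of $\mathbb R((s))$ by
$$K_{-1}=\mathbb R,\qquad K_t=\mathbb R\big(\mathbf u(0),\ e^v:v\in\Lambda_t\big)\quad(t\ge0).$$
The entries of $\mathbf y(t)$ lie in $K_{t+1}$. By (6) and induction, those of $\mathbf u(t)$ lie in $K_t$. Hence $\Lambda_t\subset K_{t-1}$. Define:

- $d_t=\operatorname{trdeg}_{\mathbb R}K_t-\dim_{\mathbb Q}\Lambda_t$;
- $\lambda_t=\dim_{\mathbb Q}(\Lambda_{t+1}/\Lambda_t)$;
- $m_t$, the number of distinct nonzero classes of the $u_i(t)$ modulo $\Lambda_t$;
- $q_t$, the dimension of the span of the $u_i(t)$ in the real vector space $K_t/K_{t-1}$.

Clearly $1\le d_0\le q_0$, and Ax's theorem gives $d_t\geq1$ for $t\ge1$. The field $K_{t+1}$ is algebraic over the extension of $K_t$ by the exponentials of $\lambda_t$ elements forming a basis of $\Lambda_{t+1}$ modulo $\Lambda_t$. Therefore
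$$\operatorname{trdeg}(K_{t+1}/K_t)=\lambda_t-c_t,\qquad c_t:=d_t-d_{t+1}\ge0.\tag{7}$$
From $\Lambda_t\subset K_{t-1}$ and the relation $\mathbf w^\top\mathbf u(t)=0$, whose coefficients are positive, we get
$$q_t\le\lambda_t,\qquad q_t\le n-1,\qquad q_t\le m_t-1\ \text{ if }m_t\ge1.\tag{8}$$

*Step 2: $q_{t+1}\ge q_t-c_t$ for $t\le T$.* Let $K'=K_t(\mathbf u(t+1))$, so that $\operatorname{trdeg}(K'/K_t)\le q_{t+1}$. By (D), $K'$ contains all differences $y_i(t)-y_j(t)$. Thus $K_{t+1}$ is algebraic over $K'(y_1(t))$.

If $y_1(t)$ is algebraic over $K'$, then (7) and (8) give $q_{t+1}\ge\lambda_t-c_t\geq q_t-c_t$.

Otherwise, (7) gives $q_{t+1}\ge\lambda_t-c_t-1$. In this case the distinct elements among the $y_i(t)$ are distinct monic linear polynomials in the transcendental $y_1(t)$ over $K'$. So no nontrivial product of their integer powers lies in $K'$. The corresponding $u_i(t)$ are then $\mathbb Q$-linearly independent modulo $\Lambda_t$, which means that $\lambda_t=m_t\ge1$. By (8), $q_t\le\lambda_t-1$, and the inequality follows again.

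Consequently, on $[0,T+1]$, the sequence $d_t$ is nonincreasing with values in $[1,n-1]$, and $q_t-d_t$ is nondecreasing with values in $[0,n-2]$. In particular $q_t\ge1$, so $m_t\geq q_t+1$ by (8).

Call $t\in[0,T]$ *regular* if $d_{t+1}=d_t$ and $q_{t+1}=q_t$. At most $2n-4$ times in $[0,T]$ are not regular.

*Step 3: regular times.* Let $\pi_t$ be the partition of the nodes defined by equality of the series $u_i(t)$. For a cell $C$, write $u_C$ for the common value. We claim that, if $t$ is regular, then $\pi_t$ has $q_t+1$ cells, and the series $1$ and $e^{u_C}$, $C\in\pi_t$, are linearly independent over $K_t$.

Choose $v_1,\dots,v_{\lambda_t}$ whose classes form a basis of the free abelian group generated by the $u_i(t)$ in $\Lambda_{t+1}/\Lambda_t$. Since $c_t=0$, their exponentials are algebraically independent over $K_t$. Each $y_i(t)$ is a nonzero element of $K_t$ times a Laurent monomial in these exponentials, and distinct classes give distinct monomials. Pick one representative node $j$ for each nonzero class. Then $1$ and these $m_t$ series $y_j(t)$ are linearly independent over $K_t$.

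In the real vector space $K_{t+1}/K_t$, let $E$ be the span of all the $y_i(t)$, and let $E_0$ be the span of their differences. By (D), $\dim E_0\le q_{t+1}=q_t$. Hence
$$m_t\le\dim E\le\dim E_0+1\le q_t+1\le m_t,$$
and equality holds throughout. In particular $E_0\ne E$. So no $y_i(t)$ lies in $K_t$, and no $u_i(t)$ lies in $\Lambda_t$.

Every node $i$ therefore has a representative $j$, and $y_i(t)=\beta y_j(t)$ with $\beta\in K_t$. The representatives form a basis of $E$, so $y_i(t)$ is also a real combination of them plus an element of $K_t$. Independence over $K_t$ forces $\beta\in\mathbb R$. Since the series $u_i(t)$ and $u_j(t)$ have no constant term, they are equal. So the classes are exactly the cells of $\pi_t$, and the claim follows.

*Step 4: the contradiction.* The set $S\setminus\{T\}$ has $4n-1>2(2n-4)$ elements. So it contains a time $t$ such that both $t$ and $t+1$ are regular.

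Suppose that $u_i(t+1)=u_j(t+1)$. By (6), $[\mathcal L\mathbf y(t)]_i-[\mathcal L\mathbf y(t)]_j\in K_t$. The independence proved in Step 3 gives
$$\sum_{l\in C}\ell_{il}\,e^{x_l(t)}=\sum_{l\in C}\ell_{jl}\,e^{x_l(t)}\qquad\text{for every }C\in\pi_t.\tag{9}$$
Hence $[\mathcal L\mathbf y(t)]_i=[\mathcal L\mathbf y(t)]_j$, and (6) gives $u_i(t)=u_j(t)$. Thus $\pi_{t+1}$ refines $\pi_t$. Both partitions have $q_t+1=q_{t+1}+1$ cells, so they coincide. Call this partition $\pi$. Then (9) holds whenever $i$ and $j$ share a cell of $\pi$.

By (9), $\mathcal Le^{\mathbf z}\in\operatorname{Im}P_\pi$ for every $\mathbf z$ in the affine space $\mathcal A=\mathbf x(t)+\operatorname{Im}P_\pi$. So $\mathcal A$ is invariant under (3). It therefore contains the limit of the trajectory $\mathbf x$, which is constant on each component by Lemma 1.

Since $t\in S$, the nodes $a$ and $b$ share a cell of $\pi$, and $z_a=z_b$ throughout $\mathcal A$. The limit thus belongs to $\langle\mathbf 1\rangle$, so $\mathcal A=\operatorname{Im}P_\pi$. In other words, $\mathbf x(t)$ is constant on the cells. Dividing (9) by the common value of $e^{x_l(t)}$ on $C$ now shows that $\pi$ is almost equitable.

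Hence $\mathbf x(t)$ is locked at $(a,b)$. By Lemma 1 so is $\mathbf x(0)$, which contradicts $\mathbf x(0)\in\mathcal X$. ∎
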